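# A Complete Criterion for Inferring Conditional Independence in Joins of Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal analysis of observational data rests on conditional independence (CI) assumptions. When the population under study is a join, these assumptions concern the joined relation, while domain knowledge usually concerns the base relations. Roy and Salimi proved that if two relations have connected undirected perfect maps and share one attribute, then the union of the two graphs is an independency map of their join. We determine exactly which CIs are guaranteed in a natural join. Our criterion allows any number of relations and join attributes, cyclic schemas, and arbitrary CIs, functional dependencies and keys on the base relations. It is a connectivity test, and it needs only quadratically many implication tests on single relations. One database refutes all the CIs that it rejects. We extend the criterion to acyclic single-attribute foreign keys, and derive a sound and complete separation rule for joins of relations described by Markov networks or Bayesian networks.

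## 1. Introduction

An observational study estimates the effect of a treatment $T$ by comparing treated and control units that agree on covariates $X$. The comparison is justified by *strong ignorability* [18], whose main requirement is that the potential outcomes $Y(0),Y(1)$ be independent of $T$ given $X$. This CI cannot be tested on the data, so it has to come from domain knowledge.

When the data is spread over several tables, such knowledge is usually available one table at a time. A join then repeats some tuples and discards others. It acts as a selection mechanism, and it can destroy an independence that held in a base relation. The analyst therefore needs to know which CIs of the join follow from what is known about its inputs.

### 1.1 Inferring Conditional Independence across Joins

Roy and Salimi [19] posed this problem and gave sufficient conditions for joins of two relations. Their main theorem [19, Theorem 5.12] says that if both relations have connected undirected perfect maps and the join is on a single attribute, then every separation in the union graph is a CI of the join. They asked whether these hypotheses can be removed, whether the join has a perfect map, and what happens for directed graphs.

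The closest other result that we know comes from belief aggregation. Pennock and Wellman [17] showed that a weighted geometric mean of distributions respects the union of their Markov networks. For Bayesian networks, they first moralize each graph. A join multiplies frequencies, so the same idea applies to joins.

Both works give sufficient conditions. They do not determine all the CIs that can be inferred, and their graph constructions do not capture general sets of CIs or keys.

### 1.2 Our Contributions

We give a necessary and sufficient condition for a CI $X\perp Y\mid Z$ to be guaranteed in a join (Theorem 4.1). First close $Z$ under the known functional dependencies. The CI is guaranteed exactly when the remaining join attributes can be divided between the side of $X$ and the side of $Y$ so that the two sides are conditionally independent in every base relation. Sufficiency is the familiar factorization argument. Our contribution is necessity, which we prove for every kind of single-table constraint that is preserved by direct products and by renaming values.

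There are exponentially many ways to divide the join attributes, but the condition can be decided with $\sum_i|R_i|^2$ implication tests on the base relations $R_i$. Inference across a join thus reduces in polynomial time to inference within single tables.

For strictly positive relations described by CIs, the criterion stays complete when every base tuple must take part in the join (Theorem 4.7). After a pruning step, it is also complete under acyclic single-attribute foreign keys (Theorem 4.8).

Finally, we obtain an exact separation rule when each base relation has an undirected graph or a directed acyclic graph, possibly with latent variables (Theorem 5.1). The theorem of Roy and Salimi is a special case of one direction of this rule. We also answer their question about perfect maps.

**Roadmap.** Section 2 reviews the background, and Section 3 defines the inference problem. Section 4 gives the criterion and its extensions. Section 5 treats graphical models, and Section 6 discusses what remains open. The proofs and additional related work are in the appendix.

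## 2. Background

### 2.1 Conditional Independence in a Relation

A *schema* $R$ is a nonempty finite set of attributes. An *instance* $r$ is a finite bag of tuples over $R$. We write $XY$ for $X\cup Y$, $\pi_A r$ for the set of values in column $A$, and $N_r(x)$ for the number of tuples with $X$-value $x$, counted with multiplicity. An instance is *positive* if it contains every combination of its column values.

For $X,Y,Z\subseteq R$, the CI $X\perp Y\mid Z$ *holds* in $r$ if, for every $z$, the matrix
$$\big[N_r(x,y,z)\big]_{x,y}$$
has rank at most one. This is ordinary conditional independence for a uniformly random tuple of the bag. The empty instance satisfies every CI.

We allow $X,Y,Z$ to overlap, and inconsistent assignments have count zero. The following facts are immediate.

- **(F1)** Merging rows or columns by addition does not increase rank. In particular, a CI remains true when $X$ and $Y$ are replaced by subsets.
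- **(F2)** The CI $A\perp A\mid Z$ is the functional dependency (FD) $Z\to A$.
- **(F3)** If $Z\subseteq Z'$ and $Z\to Z'$ holds, then $X\perp Y\mid Z$ is equivalent to $(X\setminus Z')\perp(Y\setminus Z')\mid Z'$.

### 2.2 Joins and Direct Products

Fix schemas $R_1,\dots,R_k$. Let $D$ be the set of *join attributes*, those that occur in at least two schemas. For a set of attributes $E$, put $E_i=E\cap R_i$. The natural join $J=r_1\bowtie\cdots\bowtie r_k$ has $N_J(t)=\prod_iN_{r_i}(t[R_i])$. Summing over attributes that belong to only one schema gives
$$N_J(e)=\prod_i N_{r_i}(e[E_i])\qquad\text{for every }E\supseteq D\text{ and every }E\text{-value }e. \tag{1}$$

The *direct product* $r\otimes s$ of two instances over the same schema contains the tuple $(t,u)$ with multiplicity $N_r(t)N_s(u)$. The $A$-value of this tuple is the pair $(t[A],u[A])$.

Each matrix of Section 2.1 for $r\otimes s$ is the Kronecker product of a matrix for $r$ and a matrix for $s$, and ranks multiply. Hence, for nonempty $r$ and $s$, *a CI holds in $r\otimes s$ if and only if it holds in both factors*. Direct products also commute with joins:
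$$\bowtie_i(r_i\otimes s_i)=(\bowtie_i r_i)\otimes(\bowtie_i s_i).$$
We use these products to combine counterexamples, following Fagin [2] and Geiger and Pearl [3].

### 2.3 Dependencies by Graphs

A graph is an *independency map (I-map)* of an instance if, for all disjoint $X,Y,Z$, separation of $X$ from $Y$ by $Z$ implies $X\perp Y\mid Z$. It is a *perfect map (P-map)* if the converse holds too [16]. In a directed acyclic graph (DAG), separation means d-separation.

The *moral graph* of a DAG is obtained by joining every two parents of a common child and dropping directions. We count each vertex among its own ancestors. We use two published results, both only in Section 5.

**Theorem 2.1** (Lauritzen, Dawid, Larsen and Leimer [10]). *For disjoint $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $XYZ$.*

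**Theorem 2.2** (Meek [15]). *Fix a DAG and finite domains of size at least two. The conditional probability tables for which the DAG is not a P-map of the resulting distribution form a Lebesgue null set.*

## 3. A Framework for Inference from the Base Relations

### 3.1 Specifications and Guaranteed CIs

A *renaming* of an instance applies an injective map to the values of each column, with a separate map for each column.

**Definition 3.1 (Specification).** A *specification* for $R_i$ is a nonempty class $\mathcal C_i$ of nonempty instances that is closed under renaming and direct products. We write $\mathcal{CI}_i$ for the set of CIs that hold in every member of $\mathcal C_i$.

The main example is the class of all nonempty instances satisfying a given set of CIs, FDs and keys. Then $\mathcal{CI}_i$ is the set of CIs that these constraints imply. Provided the class stays nonempty, we may also require positivity, absence of duplicates, embedded multivalued dependencies, join dependencies, or a given I-map or P-map.

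A *database* is a choice of $r_i\in\mathcal C_i$ for each $i$. A CI is *guaranteed* if it holds in the join of every database.

### 3.2 Closures, Splits and Blocks

Fix a query $X\perp Y\mid Z$. The *closure* $Z^+$ is the least superset $E$ of $Z$ such that $A\in E$ whenever $(E_i\to A)\in\mathcal{CI}_i$ for some $i$. We call $Z$ *closed* if $Z^+=Z$. Put
$$S=(XY\cup D)\setminus Z^+ ,$$
and write $Z^+_i$ for $Z^+\cap R_i$.

**Definition 3.2 (Split).** A *split* of the query is a partition of $S$ into two possibly empty sets $U\supseteq X\cap S$ and $V\supseteq Y\cap S$ such that
$$(U_i\perp V_i\mid Z^+_i)\in\mathcal{CI}_i\qquad\text{for every }i.$$

Call $U\subseteq S_i$ *detached in $S_i$* if $(U\perp S_i\setminus U\mid Z_i^+)\in\mathcal{CI}_i$. The next lemma is the standard existence of a finest partition into mutually independent parts (see [14, 20]), stated for a class of instances.

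**Lemma 3.3.** *The set $S_i$ has a unique partition into* blocks *such that the detached sets are exactly the unions of blocks. The blocks can be found with at most $\binom{|S_i|}{2}$ membership tests in $\mathcal{CI}_i$.*

The *block graph* of the query has vertex set $S$. Two attributes are adjacent in it when they lie in a common block of some $S_i$.

## 4. Conditional Independence in the Joined Relation

### 4.1 A Complete Criterion for General Joins

**Theorem 4.1.** *For arbitrary schemas $R_1,\dots,R_k$ and specifications $\mathcal C_1,\dots,\mathcal C_k$, the following are equivalent.*

- *(a) The CI $X\perp Y\mid Z$ is guaranteed.*
- *(b) It has a split.*
- *(c) No connected component of its block graph meets both $X$ and $Y$.*

*These conditions can be decided in polynomial time with at most $\sum_i|R_i|^2$ membership tests in the sets $\mathcal{CI}_i$. Moreover, there is one database whose join is nonempty and satisfies exactly the guaranteed CIs.*

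In particular, a key or any other constraint covered by Definition 3.1 affects the CIs of the join only through the CIs and FDs that it implies in its own relation. The membership tests cannot be dispensed with, because the case $k=1$ is the single-table problem itself.

The theorem follows from Lemma 3.3 and the four lemmas below. Every FD of a base relation holds in the join. By (F3), we may therefore assume in these lemmas that the query is *reduced*, meaning that $Z$ is closed and disjoint from $XY$.

**(I) Splits are sound.**

**Lemma 4.2.** *A reduced query with a split is guaranteed.*

**(II) One value of $Z$ shows all local dependences.**

**Lemma 4.3.** *Let $Z$ be closed. For each $i$, there are $p_i\in\mathcal C_i$ and a $Z_i$-value $z_i$ occurring in $p_i$ with the following properties.*

- *(i) For all $U,V\subseteq R_i$, if $[N_{p_i}(u,v,z_i)]_{u,v}$ has rank one, then $(U\perp V\mid Z_i)\in\mathcal{CI}_i$.*
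- *(ii) There are tuples $s_i,s_i'$ of $p_i$ with $Z_i$-value $z_i$ that differ on every attribute of $R_i\setminus Z$.*

**(III) A join with symbolic weights.** Fix these $p_i$ and $z_i$. We give each relation its own copy of each attribute, and replace equality of the copies by an indeterminate weight.

Let $\Omega$ be the set of sequences $\omega=(\omega_1,\dots,\omega_k)$ in which $\omega_i$ is a tuple of $p_i$ with $Z_i$-value $z_i$. Give $\omega$ the weight $\mu(\omega)=\prod_iN_{p_i}(\omega_i)$. For an attribute $A$, put
$$I(A)=\{i:A\in R_i\},\qquad \mathcal V_A=\prod_{i\in I(A)}\pi_Ap_i,\qquad \omega[A]=(\omega_i[A])_{i\in I(A)}\in\mathcal V_A .$$
For a set $E$, put $\mathcal V_E=\prod_{A\in E}\mathcal V_A$ and $\omega[E]=(\omega[A])_{A\in E}$.

Let $H=D\setminus Z$. Introduce an indeterminate $w_{A,a}$ for each $A\in H$ and $a\in\mathcal V_A$, and write $w^d=\prod_{A\in H}w_{A,d_A}$ for $d\in\mathcal V_H$. For $x\in\mathcal V_X$ and $y\in\mathcal V_Y$, define
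$$m(x,y,d)=\mu\{\omega:\omega[X]=x,\ \omega[Y]=y,\ \omega[H]=d\},\qquad M_{xy}(w)=\sum_{d}m(x,y,d)\,w^d. \tag{2}$$

**Lemma 4.4.** *If the reduced query is guaranteed, then every $2\times2$ minor of $M(w)$ is the zero polynomial.*

This is the main step. We cannot simply insert the weights into the base relations, since doing so may violate their CIs and keys. The proof uses only renamings of the instances $p_i\otimes p_i$, in which at most two values of each join attribute are matched.

**Lemma 4.5.** *If every $2\times2$ minor of $M(w)$ is the zero polynomial, then the reduced query has a split.*

**Example 4.6.** Let $R_1(A,B,K,L)$ be specified by $AK\perp BL$. Let $R_2(K,L,C)$ be specified by pairwise independence of its three attributes, which no undirected graph or DAG represents exactly.

For the query $A\perp B$, the blocks are $\{A,K\},\{B,L\}$ in $R_1$ and $\{K\},\{L\}$ in $R_2$. So $A\perp B$ is guaranteed.

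For the query $A\perp C$, the blocks are $\{A,K\},\{L\}$ in $R_1$ and $\{K,L,C\}$ in $R_2$. The last is a single block because $C=K\oplus L$ is allowed. So $A\perp C$ is not guaranteed, although $C$ is independent of each join attribute in $R_2$.

### 4.2 Joins without Dangling Tuples

The databases used for Lemma 4.4 contain *dangling* tuples, which contribute nothing to the join. For positive relations described by CIs, these can be avoided. Call a database *positive* if its instances are positive and each join attribute has the same set of values in all relations containing it. A positive database has no dangling tuples.

**Theorem 4.7.** *Suppose that each $\mathcal C_i$ consists of positive instances, and that membership of a nonempty positive instance in $\mathcal C_i$ depends only on the CIs on disjoint sets that it satisfies. Then there is a positive database whose join satisfies, among the CIs on disjoint sets, exactly those that have a split.*

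### 4.3 A Complete Criterion for Foreign-Key Joins

A foreign key constrains two relations at once, so Definition 3.1 does not cover it. A *unary foreign key* is a triple $(i,A,j)$ such that $A\in R_i\cap R_j$ and $A$ is a key for $\mathcal C_j$, that is, $N_r(a)\le1$ for all $r\in\mathcal C_j$ and all $A$-values $a$. A database satisfies it if $\pi_Ar_i\subseteq\pi_Ar_j$.

Let $\mathcal F$ be an *acyclic* set of unary foreign keys, so that the relations can be numbered with $i<j$ for every $(i,A,j)\in\mathcal F$. By adding implied foreign keys, we may assume that $(i,A,j),(j,A,l)\in\mathcal F$ implies $(i,A,l)\in\mathcal F$.

Given a query $X\perp Y\mid Z$, start with $I=\{1,\dots,k\}$. Call $j\in I$ *barren* if there is $(i,A,j)\in\mathcal F$ with $i\in I$ such that
$$R_j\cap\Big(XYZ\cup\bigcup_{l\in I\setminus\{j\}}R_l\Big)=\{A\}.$$
Delete barren indices from $I$ one at a time, in any order, until none is left. The name is borrowed from the removal of barren nodes in influence diagrams [22].

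**Theorem 4.8.** *Suppose that no referenced relation $R_j$ has an attribute $B$ with $(\emptyset\to B)\in\mathcal{CI}_j$. Then $X\perp Y\mid Z$ holds in the join of every database satisfying $\mathcal F$ if and only if it has a split with respect to the remaining specifications $(\mathcal C_i)_{i\in I}$.*

The closure and the join attributes are here computed from the remaining relations. Once the barren relations are gone, the foreign keys yield no further CIs.

### 4.4 Application to Observational Studies

Often nothing is known about the table that is joined in. The criterion then gives a converse to the propagation rules of [19, Theorem 4.1].

**Corollary 4.9.** *Let $k=2$, let $\mathcal C_2$ be the class of all nonempty instances, and let $X,Y,Z\subseteq R_1$. Then $X\perp Y\mid Z$ is guaranteed if and only if $\mathcal{CI}_1$ contains $XD\perp Y\mid Z$ or $X\perp YD\mid Z$.*

As in [19], we can regard the potential outcomes $O=\{Y(0),Y(1)\}$ as attributes of the relation containing the outcome. Theorems 4.1 and 4.8 then characterize the covariate sets $X$ for which $T\perp O\mid X$ is guaranteed.

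**Example 4.10.** Let $\mathtt{Enroll}(T,O,X,\mathtt{cid})$ reference $\mathtt{Course}(\mathtt{cid},\mathtt{dept})$. Suppose that $\mathtt{Enroll}$ is specified by CIs on disjoint sets, including $T\perp O\mid X$, and that $\mathtt{Course}$ is specified only by its key $\mathtt{cid}$.

For the covariates $X$, the relation $\mathtt{Course}$ is barren and the CI survives. If $\mathtt{dept}$ is added to the covariates, $\mathtt{Course}$ is no longer barren. The CI is then guaranteed exactly when the specification of $\mathtt{Enroll}$ implies $(T,\mathtt{cid})\perp O\mid X$ or $T\perp(O,\mathtt{cid})\mid X$. Thus a covariate fetched through a foreign key can invalidate an adjustment.

## 5. Using Graphical Models on the Base Relations

Suppose that each $R_i$ comes with a graph $G_i$. It is either an undirected graph on $R_i$, or a DAG on $R_i$ together with any number of latent vertices that occur in no other graph. Let $\mathcal C_i$ be the class of nonempty instances having $G_i$ as an I-map.

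### 5.1 A Separation Criterion for the Joined Relation

Fix disjoint $X,Y,Z$. If $G_i$ is undirected, put $G_i^*=G_i$. If it is a DAG, let $G_i^*$ be the moral graph of the subgraph induced by the ancestors in $G_i$ of $(XYZ\cup D)\cap R_i$. Let $G^*=\bigcup_iG_i^*$.

**Theorem 5.1.** *The CI $X\perp Y\mid Z$ is guaranteed if and only if $Z$ separates $X$ from $Y$ in $G^*$. Moreover, there is a positive database in which every $G_i$ is a P-map and whose join satisfies, among the CIs on disjoint sets, exactly those given by this rule.*

**Example 5.2.** Let $G_1$ have the edges $A\to C\leftarrow B$ and $A\to K$, and let $G_2$ be $K\to E$. For the query $B\perp E$, the vertex $C$ is discarded and $B$ is isolated in $G^*$. So the CI is guaranteed. Moralizing the whole graphs, as in [17], creates the path $B-A-K-E$ and misses this CI.

The plain union of DAGs, considered in [19, Section 6.1], need not be an I-map. The union of $A\to K$ and $E\to K$ asserts $A\perp E$, but here $G^*$ is the path $A-K-E$.

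### 5.2 P-maps for the Joined Relation

When all graphs are undirected, $G^*$ does not depend on the query.

**Corollary 5.3.** *Let $G_1,\dots,G_k$ be arbitrary undirected graphs with union $G$. If each $G_i$ is an I-map of $r_i$, then $G$ is an I-map of the join. There is a positive database in which each $G_i$ is a P-map of $r_i$ and $G$ is a P-map of the join.*

The first assertion is the counterpart for joins of the observation in [17]. It answers questions (2)–(5) of [19, Section 5]. The second shows that no further CI on disjoint sets can be inferred, even from P-maps. Question (1) there asks whether the join always has a P-map. It does not.

**Example 5.4.** Let $A$ and $B$ be binary, and let $C$ take values $c=(c_1,c_2)\in\{0,1\}^2$. Put
$$N_{r_1}(a,c)=1+\mathbf 1[a=c_1],\qquad N_{r_2}(c,b)=1+\mathbf 1[b=c_2].$$
The edges $A-C$ and $C-B$ are P-maps of $r_1$ and $r_2$. In the join, both $A$ and $B$ depend on $C$, so an undirected P-map would have to connect $A$ to $B$. But $A\perp B$ holds in the join.

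## 6. More Research Directions

### 6.1 Other Constraints and Queries

Theorem 4.8 does not cover composite or cyclic foreign keys. Self-joins and fixed bounds on domain sizes also fall outside our framework.

Forbidding dangling tuples can change the answer when the base relations are not positive. Let $R_1=R_2=ABC$, with $R_1$ specified by $A\perp B\mid C$ and $A\perp C\mid B$, and $R_2$ by mutual independence. The instances $\{000,111\}$ and $\{0,1\}^3$ show that $A\perp BC$ is not guaranteed. Without dangling tuples, however, $r_1$ has the same support as $r_2$ and is therefore positive. The intersection axiom [16] then gives $A\perp BC$ in $r_1$, and hence in the join. We leave a criterion for this setting open.

### 6.2 Conclusions

For single-table constraints preserved by products and renaming, the CIs guaranteed in a natural join are exactly those that have a split. Finding a split is a connectivity problem over blocks computed in each relation separately. The same test, after pruning, is complete for acyclic unary foreign keys.

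## References

[1] A. Ejaz and E. Bareinboim. Relational structural causal models. arXiv:2606.14892, 2026.

[2] R. Fagin. Horn clauses and database dependencies. *J. ACM*, 29(4), 1982.

[3] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.*, 21(4), 1993.

[4] C. Genest and C. G. Wagner. Further evidence against independence preservation in expert judgement synthesis. *Aequationes Math.*, 32, 1987.

[5] M. Hannula. Conditional independence on semiring relations. arXiv:2310.01910, 2023.

[6] M. Hannula, J. Kontinen, and S. Link. On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466, 2021.

[7] A. Klug. Calculating constraints on relational expressions. *ACM Trans. Database Syst.*, 5(3), 1980.

[8] A. Klug and R. Price. Determining view dependencies using tableaux. *ACM Trans. Database Syst.*, 7(3), 1982.

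[9] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[10] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5), 1990.

[11] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory*, 69(6), 2023.

[12] R. Ma. Structural packaging: Foundations, faithful amalgamation, and rigidity. arXiv:2611.36628, 2026.

[13] M. Maier, K. Marazopoulou, D. Arbour, and D. Jensen. A sound and complete algorithm for learning causal models from relational data. In *UAI*, 2013.

[14] G. Marrelec and A. Giron. Inferring the finest pattern of mutual independence from data. arXiv:2306.12984, 2023.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

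[16] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[17] D. M. Pennock and M. P. Wellman. Graphical representations of consensus belief. In *UAI*, 1999. arXiv:1301.6732.

[18] P. R. Rosenbaum and D. B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70(1), 1983.

[19] S. Roy and B. Salimi. A framework for inferring causality from multi-relational observational data using conditional independence. arXiv:1708.02536, 2017.

[20] D. Ryabko. Independence clustering (without a matrix). arXiv:1703.06700, 2017.

[21] B. Salimi, H. Parikh, M. Kayali, L. Getoor, S. Roy, and D. Suciu. Causal relational learning. In *SIGMOD*, 2020.

[22] R. D. Shachter. Evaluating influence diagrams. *Oper. Res.*, 34(6), 1986.

[23] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In *ICALP*, 2010.

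## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 3.3

Fix a member of $\mathcal C_i$, and let $h(U)$ be the conditional entropy of $U$ given $Z_i^+$. The function
$$f(U)=h(U)+h(S_i\setminus U)-h(S_i)$$
is nonnegative and submodular. It vanishes exactly when $U\perp S_i\setminus U\mid Z_i^+$ holds. Since
$$0\le f(U\cap V)+f(U\cup V)\le f(U)+f(V),$$
its zeros are closed under union and intersection. They are also closed under complement and include $\emptyset$. This is true in every member of $\mathcal C_i$, so the detached sets form a Boolean algebra. The blocks are its atoms.

The same argument defines the blocks of any $P\subseteq S_i$, always conditioning on $Z_i^+$. We compute them by adding one attribute $A$ at a time. Let $P'=P\cup\{A\}$.

A block $B$ of $P'$ that avoids $A$ is detached in $P$ by (F1). If $B'\subseteq B$ is detached in $P$, then $B'$ and $B\setminus B'$ are conditionally independent. As $B$ is detached in $P'$, the three sets $B'$, $B\setminus B'$ and $P'\setminus B$ are then mutually conditionally independent. Thus $B'$ is detached in $P'$, so it is $\emptyset$ or $B$. Hence $B$ is a block of $P$.

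Conversely, a block of $P$ that is detached in $P'$ is a union of blocks of $P'$ avoiding $A$. Each of these is a block of $P$, so there is only one.

It therefore suffices to test each block of $P$ for being detached in $P'$, and to merge those that fail with $A$. This takes at most $|P|$ tests, giving $\binom{|S_i|}{2}$ in total. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 4.2

Let $(U,V)$ be a split. Fix a database and a $Z$-value $z$. For each $i$, there are functions $f_i,g_i$ with $N_{r_i}(u_i,v_i,z[Z_i])=f_i(u_i)g_i(v_i)$. Since $UVZ\supseteq D$, equation (1) gives
$$N_J(u,v,z)=\Big(\prod_if_i(u[U_i])\Big)\Big(\prod_ig_i(v[V_i])\Big).$$
So $U\perp V\mid Z$ holds in $J$, and $X\perp Y\mid Z$ follows by (F1). ∎

### B.2 Proof of Lemma 4.3

For each pair $U,V\subseteq R_i$ with $(U\perp V\mid Z_i)\notin\mathcal{CI}_i$, choose a member of $\mathcal C_i$ and a $Z_i$-value at which the corresponding matrix has rank at least two. Let $p_i$ be the direct product of these finitely many instances, and let $z_i$ combine the chosen values. If there is no such pair, take any member and any $Z_i$-value occurring in it.

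Each matrix of $p_i$ at $z_i$ is a Kronecker product of nonzero matrices, one from each factor. If $(U\perp V\mid Z_i)\notin\mathcal{CI}_i$, one of them has rank at least two. This proves (i).

Since $Z$ is closed, (F2) shows that the pair $(A,A)$ contributes a factor for each $A\in R_i\setminus Z$. In that factor, choose two tuples that have the chosen $Z_i$-value and differ on $A$. In every other factor, choose one tuple with the chosen value twice. Combining the first choices gives $s_i$, and combining the second choices gives $s_i'$. These satisfy (ii). ∎

### B.3 Proof of Lemma 4.4

Fix rows $x,x'$ and columns $y,y'$. The corresponding minor is
$$\Phi(w)=\sum_{d,d'\in\mathcal V_H}c(d,d')\,w^dw^{d'},$$
where
$$c(d,d')=m(x,y,d)\,m(x',y',d')-m(x,y',d)\,m(x',y,d').$$
For $g,g'\in\mathcal V_H$, put $\nu(g)=\mu\{\omega:\omega[H]=g\}$ and $\rho(g,g')=\nu(g)\nu(g')$.

**Step 1: databases from matchings.** Let $A\in H$. A pair $\tau=(a,b)\in\mathcal V_A^2$ determines a value $\tau_i=(a_i,b_i)$ of $A$ in $p_i\otimes p_i$, for each $i\in I(A)$. Call $\mathcal T_A\subseteq\mathcal V_A^2$ a *matching* if each map $\tau\mapsto\tau_i$ is injective on $\mathcal T_A$.

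Given a matching $\mathcal T_A$ for each $A\in H$, rename the instances $p_i\otimes p_i$ as follows.

- For $A\in H$ and $\tau\in\mathcal T_A$, the values $\tau_i$ with $i\in I(A)$ receive a common name, different for different $\tau$.
- For $A\in D\cap Z$, the values $(z_i[A],z_i[A])$ with $i\in I(A)$ receive a common name.
- Every other value of a join attribute receives a name used nowhere else.

The matching condition makes this a well-defined renaming. By Definition 3.1, the result is a database. Let $J$ be its join, and let $z$ be the $Z$-value whose restriction to each $Z_i$ is the renamed value $(z_i,z_i)$.

The distinct tuples of $J$ with $Z$-value $z$ correspond bijectively to the pairs $(\omega,\eta)\in\Omega^2$ such that $(\omega[A],\eta[A])\in\mathcal T_A$ for all $A\in H$. Such a tuple has multiplicity $\mu(\omega)\mu(\eta)$. Its $X$-value determines $\omega[X]$, and its $Y$-value determines $\omega[Y]$.

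The query is guaranteed, so the matrix of $J$ at $z$ has rank at most one. Merge its rows according to $\omega[X]$ and its columns according to $\omega[Y]$. By (F1), the resulting matrix has rank at most one. Its entry in row $\xi\in\mathcal V_X$ and column $\zeta\in\mathcal V_Y$ is
$$\sum_{e,f\in\mathcal V_H}m(\xi,\zeta,e)\,\nu(f)\prod_{A\in H}\mathbf 1[(e_A,f_A)\in\mathcal T_A].$$
Its minor on $x,x',y,y'$ vanishes, which gives
$$\sum_{e,f,e',f'}c(e,e')\,\rho(f,f')\prod_{A\in H}\mathbf 1[(e_A,f_A)\in\mathcal T_A]\;\mathbf 1[(e'_A,f'_A)\in\mathcal T_A]=0. \tag{3}$$

**Step 2: isolating two values of each attribute.** Let $\Gamma$ be the set of pairs $(g,g')\in\mathcal V_H^2$ such that $(g_A)_i\ne(g'_A)_i$ for all $A\in H$ and $i\in I(A)$. For $F\subseteq H$, let $\sigma_F$ be the involution of $\mathcal V_H^2$ that exchanges the $A$-components of the two entries for all $A\in F$. Each $\sigma_F$ maps $\Gamma$ onto itself.

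Fix arbitrary $d,d'\in\mathcal V_H$ and $(g,g')\in\Gamma$. Put $\tau_A=(d_A,g_A)$ and $\tau'_A=(d'_A,g'_A)$. By the definition of $\Gamma$, the sets $\{\tau_A,\tau_A'\}$, $\{\tau_A\}$ and $\{\tau_A'\}$ are matchings. Give them the signs $+1,-1,-1$ respectively.

For any $\alpha,\alpha'\in\mathcal V_A^2$, the signed sum of $\mathbf 1[\alpha\in\mathcal T_A]\,\mathbf 1[\alpha'\in\mathcal T_A]$ over these three matchings is
$$\mathbf 1[(\alpha,\alpha')=(\tau_A,\tau'_A)]+\mathbf 1[(\alpha,\alpha')=(\tau'_A,\tau_A)].$$
Now sum (3) over the $3^{|H|}$ choices of matchings, each with the product of its signs. We obtain
$$\sum_{F\subseteq H}c(\sigma_F(d,d'))\,\rho(\sigma_F(g,g'))=0. \tag{4}$$

**Step 3: summing out the second factor.** Sum (4) over $(g,g')\in\Gamma$. Since each $\sigma_F$ permutes $\Gamma$,
$$\Big(\sum_{(g,g')\in\Gamma}\rho(g,g')\Big)\Big(\sum_{F\subseteq H}c(\sigma_F(d,d'))\Big)=0.$$
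The first factor is positive. Indeed, Lemma 4.3(ii) provides $s=(s_i)_i$ and $s'=(s'_i)_i$ in $\Omega$ with $(s[H],s'[H])\in\Gamma$. So the second factor is zero for all $d,d'$.

The monomial $w^dw^{d'}$ is unchanged when $\sigma_F$ is applied to $(d,d')$. Therefore
$$2^{|H|}\Phi(w)=\sum_{d,d'}\Big(\sum_{F\subseteq H}c(\sigma_F(d,d'))\Big)w^dw^{d'}=0.$$
With the usual conventions for empty products, the argument includes the case $H=\emptyset$. ∎

### B.4 Proof of Lemma 4.5

The proof is a matrix version of the standard fact that the factors of a multilinear polynomial use disjoint sets of variables (see, for example, [23]).

The matrix $M$ is nonzero because $\Omega\neq\emptyset$. So it has rank one over the field of fractions of the unique factorization domain $\mathbb Q[w]$. Divide a nonzero column by the greatest common divisor of its entries, and call the result $(P_x)_x$. Every column is a multiple of this vector by a rational function. In lowest terms, the denominator of that function divides every $P_x$, so it is constant. Hence
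$$M_{xy}=P_xQ_y\qquad\text{with }P_x,Q_y\in\mathbb Q[w].$$

Fix $A\in H$, and let $\deg_A$ denote total degree in the variables $w_{A,a}$. Whenever $P_x$ and $Q_y$ are nonzero, their product $M_{xy}$ is homogeneous of degree one in these variables, by (2). Factors of a nonzero homogeneous polynomial are homogeneous, and so
$$\deg_AP_x+\deg_AQ_y=1.$$
This holds for all such pairs $x,y$. Thus all nonzero $P_x$ have the same degree $\deg_A$, either $0$ or $1$.

Let $H'$ be the set of $A\in H$ for which this degree is $1$, and let $H''=H\setminus H'$. Then $P_x$ is a linear combination of the monomials $w^{d'}$ with $d'\in\mathcal V_{H'}$, and $Q_y$ is a linear combination of the monomials $w^{d''}$ with $d''\in\mathcal V_{H''}$. Comparing coefficients gives numbers $\alpha(x,d')$ and $\beta(y,d'')$ with
$$m(x,y,(d',d''))=\alpha(x,d')\,\beta(y,d''). \tag{5}$$

Put $U=XH'$ and $V=YH''$. By (5), the nonzero matrix
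$$\big[\mu\{\omega:\omega[U]=u,\ \omega[V]=v\}\big]_{u\in\mathcal V_U,\,v\in\mathcal V_V}$$
has rank one. Since $\mu$ is a product weight, this matrix is the Kronecker product of the matrices $[N_{p_i}(u_i,v_i,z_i)]_{u_i,v_i}$. Each of them therefore has rank one. Lemma 4.3(i) gives $(U_i\perp V_i\mid Z_i)\in\mathcal{CI}_i$ for all $i$.

We have $U\cup V=S$. If some $A$ belonged to $U\cap V$, then (F1) and (F2) would give $(Z_i\to A)\in\mathcal{CI}_i$ for $i\in I(A)$. This is impossible, since $Z$ is closed and $A\notin Z$. Hence $(U,V)$ is a split. ∎

### B.5 Proof of Theorem 4.1

Replacing $(X,Y,Z)$ by $(X\setminus Z^+,Y\setminus Z^+,Z^+)$ changes none of (a), (b) and (c). Lemma 4.2 then gives (b)⇒(a), and Lemmas 4.4 and 4.5 give (a)⇒(b).

By Lemma 3.3, a partition $(U,V)$ of $S$ satisfies the CIs in Definition 3.2 exactly when every $U_i$ is a union of blocks of $S_i$. This means that $U$ is a union of components of the block graph. So (b)⇔(c).

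To compute $Z^+$, maintain a set $E$, initially $Z$. For each $i$, test the FDs $E_i\to A$ with $A\in R_i\setminus E$, add the attributes found, and repeat these tests only when $E_i$ has grown. This uses at most $\binom{|R_i|+1}{2}$ tests in $\mathcal{CI}_i$. Lemma 3.3 uses at most $\binom{|R_i|}{2}$ more, for a total of $|R_i|^2$.

Finally, for each of the finitely many CIs that are not guaranteed, choose a database whose join violates it. These joins are nonempty. In case there are no such CIs, add one more database with nonempty join, obtained by renaming arbitrary instances so that each contains the all-zero tuple. By Section 2.2, the relation-wise direct product of these databases has a nonempty join that violates every CI that is not guaranteed. ∎

### B.6 Proof of Theorem 4.7

Let $p\in\mathcal C_i$. Its direct product with the instance $\{0,1\}^{R_i}$ is positive and satisfies the same CIs on disjoint sets. So this product belongs to $\mathcal C_i$. It satisfies no nontrivial FD, and hence every set $Z$ is closed.

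Take a query on disjoint sets with no split. By Lemma 4.5, some minor of $M(w)$ is a nonzero polynomial. Choose positive integers $w_{A,a}$ at which it does not vanish. For $A\in D\cap Z$ and $a\in\mathcal V_A$, put $w_{A,a}=1$.

For each $A\in D$, choose distinct $i,j\in I(A)$, and let $W_A(b)=\sum_{a:\,a_i=b}w_{A,a}$. Define positive rational functions on $\mathcal V_A$ by
$$\kappa_{A,i}(a)=\frac{w_{A,a}}{W_A(a_i)},\qquad \kappa_{A,j}(a)=W_A(a_i),\qquad \kappa_{A,l}(a)=1\quad\text{for }l\in I(A)\setminus\{i,j\}.$$
Their product is $w_{A,a}$. Moreover, for every $l\in I(A)$,
$$\sum_{a:\,a_l=b}\kappa_{A,l}(a)\quad\text{does not depend on }b\in\pi_Ap_l. \tag{6}$$
For $l=i$ the sum is $1$. For $l\ne i$, the summand does not involve $a_l$, and $\mathcal V_A$ is a Cartesian product.

Define $r_l$ on the tuples $t\in\mathcal V_{R_l}$ by
$$N_{r_l}(t)=\lambda_l\,N_{p_l}(t^{(l)})\prod_{A\in D_l}\kappa_{A,l}(t[A]).$$
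Here $t^{(l)}$ keeps the $l$-th coordinate of each value, and the positive integer $\lambda_l$ clears denominators. Each $r_l$ is positive, and each attribute $A$ has the value set $\mathcal V_A$ in every relation containing it.

By (6), for each $E\subseteq R_l$, the count $N_{r_l}(e)$ is a constant multiple of
$$N_{p_l}(e^{(l)})\prod_{A\in E\cap D}\kappa_{A,l}(e[A]).$$
For a CI on disjoint sets, each matrix of $r_l$ is therefore obtained from a matrix of $p_l$ by repeating rows and columns and scaling them by positive numbers. Every matrix of $p_l$ is used. So $r_l$ and $p_l$ satisfy the same CIs on disjoint sets, and $r_l\in\mathcal C_l$.

Let $z\in\mathcal V_Z$ combine $z_1,\dots,z_k$. The matrix of the query in $r_1\bowtie\cdots\bowtie r_k$ at $z$ is $(\prod_l\lambda_l)M(w)$, which has rank at least two. Thus a positive database violates the query.

Take the direct product of these databases over all queries on disjoint sets with no split. It is positive and violates all of them, and Lemma 4.2 shows that it satisfies the others. If there is no such query, apply the construction to arbitrary $p_i\in\mathcal C_i$ with all weights equal to $1$. ∎

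### B.7 Proof of Theorem 4.8

**Sufficiency.** Suppose that $j$ is barren because of $(i,A,j)$. In a database satisfying $\mathcal F$, each tuple in the join of the other current relations matches exactly one tuple of $r_j$, of multiplicity one. Deleting $j$ thus preserves all counts on the remaining attributes, and these still include $XYZ$. So the full join and the join over the final set $I$ have the same counts on $XYZ$. Theorem 4.1 now gives sufficiency.

**Necessity.** Suppose that there is no split over $I$. By Theorem 4.1, there are $p_i\in\mathcal C_i$ for $i\in I$ whose join $J_0$ violates the query. Choose arbitrary $p_i\in\mathcal C_i$ for $i\notin I$. Call a value *old* if it occurs in some $p_i$. We enlarge these instances to satisfy $\mathcal F$ while keeping the violation.

*Construction.* We define $r_1,\dots,r_k$ in order. At step $j$, let $(A_1,a_1),\dots,(A_n,a_n)$ be the distinct pairs $(A,a)$ such that
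$$a\in\pi_Ar_i\setminus\pi_Ap_j\quad\text{for some }(i,A,j)\in\mathcal F.$$
If $n=0$, put $r_j=p_j$.

Otherwise $R_j$ is referenced. By hypothesis, for each $B\in R_j$ some member of $\mathcal C_j$ has two tuples that differ on $B$. The product of these members has two tuples that differ everywhere. A sufficiently high power $q_j\in\mathcal C_j$ of this product has tuples $u_0,\dots,u_n$ that differ pairwise on every attribute.

Fix a tuple $s$ of $p_j$. Obtain $r_j$ from $p_j\otimes q_j$ by the following renaming.

1. In each column $B$, rename $(b,u_0[B])$ to $b$, for every $b\in\pi_Bp_j$.
2. For $1\le h\le n$, rename $(s[A_h],u_h[A_h])$ in column $A_h$ to $a_h$. Call this value *imported* in that column.
3. Give every other value its own name, which is not old and has not been used before. Call these names *created at step $j$*.

This is injective in each column, so $r_j\in\mathcal C_j$. All foreign keys into $R_j$ are now satisfied.

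Call the renamed tuple $(s,u_h)$ a *padding tuple* for $A_h$. All its values outside $A_h$ are created at step $j$. Since $A_h$ is a key, it is the only tuple of $r_j$ with value $a_h$ in column $A_h$. Let $J_1=\ \bowtie_{i\in I}r_i$.

*Claim. If a tuple $t$ of $J_1$ has old values on $XYZ$, then $t[R_j]$ is not a padding tuple for any $j\in I$.*

Suppose otherwise, and take the largest $j\in I$ for which $t[R_j]$ is a padding tuple, say for the attribute $A$. Let $B\in R_j\setminus\{A\}$. The value $t[B]$ was created at step $j$, so $B\notin XYZ$. If $B$ belonged to $R_l$ for another $l\in I$, then $t[B]$ would be imported in $r_l$. This would force $l>j$ and make $t[R_l]$ a padding tuple, contrary to the choice of $j$. So no attribute of $R_j$ other than $A$ lies in $XYZ$ or in another remaining relation.

Now take the least $i$ with $(i,A,j)\in\mathcal F$. Suppose that $i$ was deleted. At that time $R_i$ shared $A$ with the current relation $R_j$, so the foreign key that made $i$ barren had the form $(i',A,i)$. Then $(i',A,j)\in\mathcal F$ and $i'<i$, a contradiction. Thus $i\in I$, and $j$ is barren. This contradicts the termination of pruning and proves the claim.

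*The violation survives.* Let $E$ consist of $XYZ$ and the join attributes of the remaining relations. Take $t$ as in the claim, $j\in I$ and $B\in E_j$. By the claim, $t[B]$ is not imported in $r_j$. It was not created at step $j$ either: if $B\in XYZ$ it is old, and otherwise it would have to be imported in another remaining relation. Hence $e=t[E]$ satisfies
$$e[B]\in\pi_Bp_j\qquad\text{for all }j\in I\text{ and }B\in E_j. \tag{7}$$
The $E$-value of every tuple of $J_0$ also satisfies (7).

For every $e$ satisfying (7), rule 1 gives
$$N_{r_j}(e[E_j])=\lambda_jN_{p_j}(e[E_j]),$$
where $\lambda_j=N_{q_j}(u_0[E_j])>0$, or $\lambda_j=1$ if $n=0$ at step $j$. By (1),
$$N_{J_1}(x,y,z)=\Big(\prod_{j\in I}\lambda_j\Big)N_{J_0}(x,y,z)$$
for all $x,y,z$ consisting of old values. So $J_1$ violates the query. The database $(r_1,\dots,r_k)$ satisfies $\mathcal F$, and by the first paragraph its full join violates the query too. ∎

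### B.8 Proof of Corollary 4.9

The set $\mathcal{CI}_2$ contains no nontrivial FD. So $Z^+\subseteq R_1$, the FD $Z\to Z^+$ holds throughout $\mathcal C_1$, and $S_2=D\setminus Z^+$. If $S_2$ is nonempty, it is a single block, as shown by an instance with two tuples that agree exactly on $Z_2^+$.

Every split therefore puts all of $D\setminus Z^+$ on one side. By (F1) and (F3), one of the two stated CIs belongs to $\mathcal{CI}_1$.

Conversely, suppose that $(XD\perp Y\mid Z)\in\mathcal{CI}_1$, and put $U=XD\setminus Z^+$ and $V=Y\setminus Z^+$. By (F3), $(U\perp V\mid Z^+)\in\mathcal{CI}_1$. Since $Z^+$ is closed, $U$ and $V$ are disjoint. Hence $V_2=\emptyset$, and $(U,V)$ is a split. The other case is symmetric. ∎

## Appendix C. Proofs from Section 5

### C.1 Positive Instances with a Given P-map

We need the known existence of distributions with a given P-map [3, 15], in a form with integer counts.

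**Lemma C.1.** *Each $G_i$ is a P-map of a positive instance over $R_i$ with at least two values in every column.*

*Proof.* Let $G_i$ be a DAG, and give all its vertices binary domains. The exceptional set in Theorem 2.2 is closed, because each CI is a system of polynomial equations in the parameters. Its complement is therefore open and dense, and contains a strictly positive rational point. Take the corresponding distribution, sum out the latent vertices, and clear denominators.

Let $G_i$ be undirected. For each simple path $P$ of length $\ell\ge1$, define an instance on $\{-1,1\}^{R_i}$ by
$$N(t)=\prod_{\{A,B\}\text{ an edge of }P}\big(1+\mathbf 1[t[A]=t[B]]\big).$$
It factorizes over edges of $G_i$, so $G_i$ is an I-map. Given any attributes outside $P$, the endpoints of $P$ have correlation $3^{-\ell}\neq0$. Hence the direct product of these instances and the uniform instance $\{-1,1\}^{R_i}$ violates every CI on disjoint sets that is not a separation. ∎

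### C.2 Proof of Theorem 5.1 and Corollary 5.3

By Lemma C.1, the CIs on disjoint sets in $\mathcal{CI}_i$ are exactly the separations of $G_i$ among the attributes of $R_i$. The lemma also shows that every set $Z$ is closed.

For every $U\subseteq S_i$, we have
$$U\cup(S_i\setminus U)\cup Z_i=(XYZ\cup D)\cap R_i .$$
So $U$ is detached if and only if $Z_i$ separates $U$ from $S_i\setminus U$ in $G_i^*$. This is immediate for an undirected graph, and follows from Theorem 2.1 for a DAG. The blocks of $S_i$ are therefore the nonempty intersections of $S_i$ with the components of $G_i^*-Z$.

It follows that attributes connected in the block graph are connected in $G^*-Z$. Conversely, take a path in $G^*-Z$ with endpoints in $S$, and cut it at each vertex of $S$. The interior vertices of a piece are not join attributes, so the piece lies in a single $G_i^*-Z$. Its endpoints thus lie in one block. Condition (c) of Theorem 4.1 is therefore equivalent to separation in $G^*$.

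Now replace each $\mathcal C_i$ by the class of nonempty positive instances having $G_i$ as a P-map. By Lemma C.1 and Section 2.2, this is a specification with the same CIs on disjoint sets and no nontrivial FD. The queries on disjoint sets that have a split are unchanged, and Theorem 4.7 supplies the required database.

If all $G_i$ are undirected, then $G^*=G$ for every query, which gives Corollary 5.3. ∎

## Appendix D. Additional Related Work

**Dependencies in views.** Klug [7] and Klug and Price [8] studied which classical dependencies hold in a view, given dependencies on the base relations. Ma [12] studies when fixed tables can be assembled without creating additional FDs. Those dependencies concern the set of tuples, whereas a CI also depends on multiplicities.

**Implication problems.** CI implication for discrete distributions is undecidable, as shown by Li [11] and by Kühne and Yashfe [9]. This is why Theorem 4.1 is stated relative to membership tests in single relations. Hannula [5] studies CIs on relations annotated with semiring values. Hannula, Kontinen and Link [6] study the interaction of independence atoms with functional and inclusion dependencies.

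**Combining distributions.** Genest and Wagner [4] showed that a broad class of pooling rules cannot preserve all the independences on which experts agree. Pennock and Wellman [17] gave related impossibility results for Bayesian networks, along with the positive result described in Section 1.1. When all schemas are equal, Theorem 4.1 identifies exactly the CIs guaranteed in a normalized product of distributions with rational probabilities.

**Relational causal models.** Relational causal discovery [13], causal relational learning [21] and relational structural causal models [1] use one causal model spanning all entities and relationships. In the setting of Roy and Salimi studied here, the knowledge is given separately for each base relation.
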